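# OneShot: A Meta-Algorithm That Uses Refusals to Characterize When a Single Prediction Can Be Guaranteed

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer reads an infinite binary sequence, knowing only that it belongs to a set $A$, and must eventually predict one bit. Drucker asked which sets allow a given success probability, and whether some notion of dimension describes them. We answer both questions with *OneShot*, a meta-algorithm that turns a regret bound against an always-refusing dummy into a guarantee for a single prediction. The optimal error is a Choquet capacity. For every analytic set, it equals the supremum of the optimal stopping errors of the distributions on that set, and we determine exactly when it is attained. No dimension can determine this error in general. However, the error that can be guaranteed after an arbitrarily long wait is a countably stable index with a gale characterization, and the two errors agree on sets closed under finite changes. As consequences we obtain (i) the sharp error bound in terms of Hausdorff dimension; and (ii) the exact error under Drucker's automaton assumptions, which answers another of his questions.

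## 1 Introduction

Many decisions are taken once, at a moment that the decision maker chooses. An operator may watch a network for weeks before taking a server offline, but the chosen minute has to be a quiet one. A low average error over many decisions is not the relevant guarantee, and a trustworthy probabilistic model of the data is often unavailable.

Drucker [2] modeled this situation by assuming only that the data sequence lies in a known set. The observer may refuse to predict for as long as it likes, but its first prediction is final. The basic problem is to decide which assumptions make a reliable prediction possible.

Our approach comes from SafePredict, introduced by Kocak, Ramirez, Erkip and Shasha [1]. SafePredict treats refusal as a dummy expert whose loss is the target error rate. Low regret to the dummy then bounds the error on the predictions actually made. We show that this accounting captures one-shot prediction exactly, provided that the dummy's loss is allowed to move.

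### 1.1 Prior Work

Refusals as a means of reducing error go back to Chow [3]. SafePredict [1] controls the long-run error rate of accepted predictions on arbitrary data. It does not consider a single irrevocable prediction.

Drucker [2] proved that if the ones in a sequence have lower density at most $\epsilon$, then a zero can be predicted with error arbitrarily close to $\epsilon$. He also obtained arbitrarily small error when a finite automaton reading the sequence visits a set $B$ of states with lower density zero, provided that $B$ remains reachable from every reachable state. He asked for a characterization of the predictable sets, suggesting an analogue of Lutz's gale characterization of Hausdorff dimension [4]. He also asked for a necessary and sufficient condition on $B$. Qiao and Valiant [5] developed the part of [2] about forecasting averages over windows. We know of no earlier answer to the two characterization questions.

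Fortnow and Lutz [6] related dimension to predictors that never refuse. In that setting dimension $s$ guarantees an error rate of $s/2$ and no better. The passage between selection rules and betting strategies is classical, see e.g. [7]. The gales we use are supermartingales for interval forecasts [8], and the corresponding distributions are Santha–Vazirani sources [9]. Choquet's theorem was used to equate game-theoretic and measure-theoretic upper probabilities in [10], [11], and we borrow that plan. What is new here is the connection to a single prediction and the proof that its error is a capacity.

Choosing when to act is also the difficulty in the Big Match [12]. Our one-step recursion is that of a recursive game [13], and measuring performance against a moving value is an idea of Mertens and Neyman [14]. For Borel sets and losses revealed with bounded delay, determinacy theorems [15], [16] offer another route to our duality formula. Our proof does not use them. It also covers analytic sets and losses that depend on unboundedly many future bits.

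### 1.2 Contributions

Let $c(A)$ be the optimal worst-case error on $A$, and let $d(A)$ be the optimal error when the observer can be made to wait arbitrarily long. Our results are as follows.

1. For every set $A$, the index $d(A)$ is the critical parameter at which a gale succeeds on $A$. It is countably stable, and it equals $c(A)$ if $A$ is closed under finite changes (Theorem 3.3 and Corollary 3.3.1).
2. The error $c$ is a Choquet capacity. On an analytic set, a worst-case sequence is therefore no harder than the hardest *known* distributions (Theorems 4.2 and 4.3).
3. For every $p$, we give a necessary and sufficient condition for a strategy to succeed with probability at least $p$ throughout $A$, including the boundary case (Theorem 4.4).
4. Hausdorff dimension $s$ guarantees $c(A)\le H^{-1}(s)$, where $H$ is the binary entropy on $[0,1/2]$, and this is sharp (Theorem 5.1). We also find $c(A)$ for every automaton and every $B$ (Theorem 5.2).

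Section 2 gives the model and the tools. Section 3 introduces OneShot with a constant target, and Section 4 lets the target move. Section 5 treats two families of examples, and Section 6 concludes.

### 1.3 Notation

Table 1 lists the main symbols.

**Table 1: Main Symbols**

| Not. | Description | Def. in Sec. |
|---|---|---|
| $x^t$, $[u]$ | First $t$ bits of $x$; sequences extending the word $u$ | 2.1 |
| $w_{P,t}$, $m_{P,t}$ | Prediction probability and expected loss of $P$ at time $t$ | 2.1 |
| $W_{P,n}$, $M_{P,n}$ | Their sums over $t\le n$ | 2.1 |
| $\mathrm{Err}(S,x)$ | Error of the strategy $S$ on $x$ | 2.1 |
| $c(A)$, $c_u(A)$, $d(A)$ | Optimal error from the start, from $u$, and after any wait | 2.1 |
| $V(\mu)$ | Optimal error for a known source $\mu$ | 2.1 |
| $\eta$, $\gamma$ | Learning rate and stopping rate | 2.2, 3 |
| $f_t$ | Loss of the dummy at time $t$ | 4.1 |

## 2 Problem Setup and Background

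### 2.1 Problem Formulation

A sequence $x\in\Omega=\{0,1\}^{\mathbb N}$ is fixed in advance. We write $x^t$ for its first $t$ bits, and $[u]$ for the set of sequences that extend a word $u$.

At time $t$ the observer has seen $u=x^{t-1}$. It either refuses or chooses a prediction $y$ from a finite nonempty menu $Y(u)$. The prediction has loss $\ell(u,y,x)\in[0,1]$. We assume that this loss is upper semicontinuous in $x\in[u]$, so that a small loss can be confirmed from a finite prefix. Losses are *immediate* if they depend only on $x^t$.

Our main case is **bit prediction**, where $Y(u)=\{0,1\}$ and the loss is $1$ if $y\ne x_t$ and $0$ otherwise. The general model also includes predicting a run of zeros, forecasting the density of a window, and claiming that a pattern will eventually appear.

A *predictor* $P$ assigns numbers $P(u,y)\ge0$ with $\sum_yP(u,y)\le1$. The remaining probability goes to refusal. Along a sequence $x$, put
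$$w_{P,t}=\sum_yP(x^{t-1},y),\qquad m_{P,t}=\sum_yP(x^{t-1},y)\,\ell(x^{t-1},y,x).$$
Their sums over $t\le n$ are $W_{P,n}$ and $M_{P,n}$. Note that $0\le m_{P,t}\le w_{P,t}\le1$.

A *strategy* $S$ is a predictor with $W_{S,\infty}\le1$ on every sequence. Here $S(u,y)$ is the probability that the observer's only prediction is $y$ and is made after $u$. Never predicting costs $1$, so we define
$$\mathrm{Err}_n(S,x)=M_{S,n}+1-W_{S,n},\qquad \mathrm{Err}(S,x)=\lim_n\mathrm{Err}_n(S,x).$$
The functions $\mathrm{Err}_n$ are upper semicontinuous in $x$ and nonincreasing in $n$. Hence $\mathrm{Err}$ is upper semicontinuous too. A strategy *starts at $u$* if it vanishes on the proper prefixes of $u$.

**Definition 2.1.** For $A\subseteq\Omega$, let
$$c_u(A)=\inf_{S\text{ starting at }u}\ \sup_{x\in A\cap[u]}\mathrm{Err}(S,x),$$
with $\sup\emptyset=0$. We write $c(A)$ when $u$ is the empty word, and we put $d(A)=\sup_uc_u(A)$.

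For bit prediction, a coin toss shows that $c(A)\le d(A)\le1/2$.

**Definition 2.2.** A *source* is a Borel probability measure $\mu$ on $\Omega$. Its optimal stopping error is $V(\mu)=\inf_S\int\mathrm{Err}(S,x)\,d\mu(x)$.

### 2.2 SafePredict and Capacities

Suppose that each refusal is charged $\epsilon$. The regret of $P$ to the dummy that always refuses is then
$$R_n=M_{P,n}-\epsilon W_{P,n}.$$
SafePredict runs exponential weights on $P$ and the dummy. The next lemma is a form of the validity bound of [1]. We include a proof because we need it for a base predictor that itself refuses.

**Lemma 2.1.** *Assume immediate losses, and let $\epsilon\in[0,1]$ and $\eta\in(0,1]$. Let $P'$ multiply the probabilities of $P$ at time $t$ by $g_t=1/(1+e^{\eta R_{t-1}})$. Then, on every sequence,*
$$M_{P',n}-(\epsilon+\eta)W_{P',n}\le\frac{\ln2}{\eta}\qquad\text{for all }n.$$
*Moreover, $W_{P',\infty}=\infty$ whenever $\inf_nR_n=-\infty$.*

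*Proof.* Put $r_t=R_t-R_{t-1}$ and $\Phi_t=\ln(1+e^{-\eta R_t})$. We have $|r_t|\le w_{P,t}\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. Therefore
$$\Phi_t-\Phi_{t-1}=\ln\bigl(1+g_t(e^{-\eta r_t}-1)\bigr)\le g_t(-\eta r_t+\eta^2w_{P,t}).$$
Summing gives $M_{P',n}-(\epsilon+\eta)W_{P',n}\le(\ln2-\Phi_n)/\eta$. The first claim follows from $\Phi_n\ge0$. If $\inf_nR_n=-\infty$, then $\Phi_n$ is unbounded, and so is $W_{P',n}$. ∎

We also use two classical theorems. Recall that analytic sets are the continuous images of Borel sets. They include all Borel sets and are measurable for the completion of every source.

**Theorem 2.2** (Choquet; [17], Theorem 30.13). *Let $c$ map the subsets of $\Omega$ to $[0,1]$. Suppose that:*

1. *$c$ is monotone;*
2. *$c(\bigcup_kA^k)=\sup_kc(A^k)$ whenever $A^1\subseteq A^2\subseteq\cdots$;*
3. *$c(K)=\inf\{c(U):U\supseteq K\text{ open}\}$ for compact $K$.*

*Then $c(A)=\sup\{c(K):K\subseteq A\text{ compact}\}$ for every analytic $A$.*

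A function with these three properties is called a *capacity*.

**Theorem 2.3** (Fan [18]). *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Z$ be a convex set. If $F:X\times Z\to\mathbb R$ is affine in each argument and upper semicontinuous in the first, then $\max_X\inf_ZF=\inf_Z\max_XF$.*

## 3 A Single Reliable Prediction

OneShot scales down the probabilities of a base predictor and halts at the first prediction.

> **Algorithm 1: OneShot**
> *Base predictor:* $P$. *Stopping rate:* $\gamma\in(0,1]$.
>
> For $t=1,2,\dots$
> 1. Select each $y$ with probability $\gamma P(x^{t-1},y)$, and nothing with the remaining probability.
> 2. If $y$ was selected, predict it and halt. Otherwise refuse.

### 3.1 Validity

**Theorem 3.1.** *Fix $x$ and $\epsilon,C\ge0$. Suppose that $M_{P,n}-\epsilon W_{P,n}\le C$ for all $n$, and that $W_{P,\infty}=\infty$. Then OneShot halts almost surely on $x$, and its error is at most $\epsilon+\gamma C$.*

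The proof rests on the fact that a regret bound survives discounting.

**Lemma 3.2.** *Let $1\ge a_1\ge a_2\ge\dots\ge0$. If all partial sums of $(r_t)$ are at most $C\ge0$, then so are all partial sums of $(a_tr_t)$.*

*Proof.* With $R_t=r_1+\dots+r_t$, summation by parts gives
$$\sum_{t\le n}a_tr_t=\sum_{t<n}(a_t-a_{t+1})R_t+a_nR_n\le a_1C.\qquad∎$$

*Proof of Theorem 3.1.* The probability of not having halted after $t$ steps is $s_t=\prod_{i\le t}(1-\gamma w_{P,i})$, which tends to $0$. By Lemma 3.2, the expected loss up to time $n$ is
$$\sum_{t\le n}s_{t-1}\gamma m_{P,t}=\epsilon(1-s_n)+\gamma\sum_{t\le n}s_{t-1}(m_{P,t}-\epsilon w_{P,t})\le\epsilon+\gamma C.\qquad∎$$

SafePredict supplies the regret bound even if the base predictor is accurate only along a subsequence of times.

**Corollary 3.1.1.** *Assume immediate losses. For every $P$, $\epsilon\in[0,1)$ and $\delta>0$, there is a strategy with error at most $\epsilon+\delta$ on every $x$ such that*
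$$W_{P,\infty}=\infty\quad\text{and}\quad\liminf_n\frac{M_{P,n}}{W_{P,n}}\le\epsilon.\tag{1}$$
*This strategy predicts only where $P$ does.*

*Proof.* We may assume $\epsilon+\delta\le1$. Apply Lemma 2.1 with target $\epsilon+\delta/3$ and $\eta=\delta/3$. By (1), the regret of $P$ for this target is unbounded below. Now apply Theorem 3.1 to $P'$ with target $\epsilon+2\delta/3$ and $\gamma=\delta^2/9$. ∎

Drucker's theorem on sparse sequences is the case in which $P$ always predicts $0$. We next show that, for predictions made arbitrarily late, condition (1) is also necessary.

### 3.2 A Gale Characterization

This subsection concerns bit prediction. A *gale at odds $\epsilon$* is a function $G:\{0,1\}^*\to[0,\infty)$ for which there are stakes $b(u,0),b(u,1)\ge0$ with
$$G(ua)=G(u)+\epsilon\,b(u,a)-(1-\epsilon)\,b(u,1-a).$$
Thus a unit stake wins $\epsilon$ if it is right and loses $1-\epsilon$ if it is wrong. The gale *succeeds on $A$* if $\limsup_nG(x^n)=\infty$ for every $x\in A$.

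**Theorem 3.3.** *For every $A\subseteq\Omega$, the following numbers are equal:*

1. *the index $d(A)$;*
2. *the infimum $\alpha$ of the $\epsilon\in(0,1]$ for which some predictor satisfies (1) on all of $A$;*
3. *the infimum $\beta$ of the $\epsilon\in(0,1]$ for which some gale at odds $\epsilon$ succeeds on $A$.*

Before the proof, we describe a way to turn strategies back into a predictor. A *rehearsal* divides time into consecutive rounds, the first of which begins at the empty word. A round that begins at $u$ proceeds as follows.

1. It copies the probabilities of a chosen strategy $S_u$ that starts at $u$.
2. It stops copying after the first time $r>|u|$ at which a *closing rule*, depending only on $x^r$, is met.
3. At time $r+1$ it puts the unused probability $1-W_{S_u,r}$ on an arbitrary prediction. This completes the round.

Every round has total prediction probability at most $1$. A completed round has total probability exactly $1$ and total expected loss at most $\mathrm{Err}_r(S_u,x)$.

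*Proof of Theorem 3.3.* We first show $\beta\le d(A)$. Let $d(A)<\theta<\epsilon\le1$. For each $u$, choose $S_u$ with error below $\theta$ on $A\cap[u]$. Let $P$ be the rehearsal with closing rule $\mathrm{Err}_r(S_u,x)<\theta$, which can be checked because losses are immediate.

At any time at most one round is incomplete, so $M_{P,n}\le\theta W_{P,n}+1$ on every sequence. On $A$ all rounds are completed, so $W_{P,n}\to\infty$. Hence
$$G(x^n)=1+\epsilon W_{P,n}-M_{P,n}\ge(\epsilon-\theta)W_{P,n}$$
defines a gale at odds $\epsilon$ that succeeds on $A$.

Next we show $\alpha\le\beta$. Tossing a coin at every step gives $\alpha\le1/2$, so it suffices to consider a successful gale with $\kappa=1/2-\epsilon>0$. Averaging the inequalities $G(u0)\ge0$ and $G(u1)\ge0$ gives
$$\kappa\bigl(b(u,0)+b(u,1)\bigr)\le G(u).$$
Therefore $P(u,y)=\kappa\,b(u,y)/G(u)$ is a predictor, where we set $P=0$ if $G(u)=0$. A gale that reaches $0$ stays there, so $G$ is positive along every $x\in A$. For such $x$,
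$$\ln\frac{G(x^n)}{G(x^0)}=\sum_{t\le n}\ln\Bigl(1+\frac{\epsilon w_{P,t}-m_{P,t}}{\kappa}\Bigr)\le\frac{\epsilon W_{P,n}-M_{P,n}}{\kappa}.$$
The right side is therefore unbounded above, which implies (1).

Finally, (1) is unaffected by setting $P$ to zero on the proper prefixes of a word $u$. Corollary 3.1.1 then gives $c_u(A)\le\alpha$ for every $u$, so $d(A)\le\alpha$. ∎

**Corollary 3.3.1.** *For arbitrary sets, $d(\bigcup_kA^k)=\sup_kd(A^k)$. If $A$ is closed under changing finitely many bits, then $c(A)=d(A)$.*

*Proof.* Let $\sup_kd(A^k)<\epsilon\le1$. The proof above gives gales $G_k$ at odds $\epsilon$, with initial capital $1$ and stakes at most $1$, such that $G_k$ succeeds on $A^k$. The gale $\sum_k2^{-k}G_k$ succeeds on the union. The reverse inequality is monotonicity.

If $A$ is nonempty and closed under finite changes, then $c_{u0}(A)$ and $c_{u1}(A)$ have a common value $a\le1/2$. Consider a strategy starting at $u$ that predicts at once with probability $q$. Its worst-case errors on the two branches average at least $q/2+(1-q)a\ge a$. Thus $c_u(A)\ge a$, and induction gives $c(A)\ge c_v(A)$ for every word $v$. ∎

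For example, suppose that some unknown word occurs infinitely often, and that the lower frequency with which some unknown bit follows it is at most $\epsilon$. There are countably many such hypotheses. A single strategy therefore has error at most $\epsilon+\delta$ under all of them.

The passage from $c$ to $d$ cannot be avoided. We have $c([0])=c([1])=0$, while $c([0]\cup[1])=1/2$. So $c$ is not a function of any index that assigns to a union the larger of its two values, as Hausdorff and packing dimension do.

## 4 Adaptive OneShot

For a general set, an opportunity to predict may disappear if the observer waits. The cost of refusing then changes over time. We account for this with a moving dummy loss and a second predictor $Q$, which is followed without scaling. We return to the general losses of Section 2.1.

> **Algorithm 2: Adaptive OneShot**
> *Predictors:* $Q$, $P$. *Stopping rate:* $\gamma\in(0,1]$.
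>
> For $t=1,2,\dots$
> 1. Select each $y$ with probability $Q(x^{t-1},y)$, and nothing with the remaining probability.
> 2. If nothing was selected, draw again with probabilities $\gamma P(x^{t-1},y)$.
> 3. If $y$ was selected, predict it and halt. Otherwise refuse.

### 4.1 Validity

The dummy losses $f_t$ appear only in the analysis, so they may depend on the whole sequence.

**Theorem 4.1.** *Fix $x$. Suppose that $C\ge0$ and $f_0,f_1,\ldots\ge0$ satisfy*
$$m_{Q,t}+(1-w_{Q,t})f_t\le f_{t-1}\quad\text{for all }t,\tag{2}$$
$$\sum_{t\le n}(m_{P,t}-f_tw_{P,t})\le C(1+W_{Q,n})\quad\text{for all }n.\tag{3}$$
*Suppose also that $W_{Q,\infty}+W_{P,\infty}=\infty$, or that $w_{Q,t}=1$ for some $t$. Then Adaptive OneShot has error at most $f_0+2\gamma C$ on $x$.*

*Proof.* Let $s_t$ be the probability of not having halted after $t$ steps, and put $a_t=s_{t-1}(1-w_{Q,t})$. Then $s_t=a_t(1-\gamma w_{P,t})$, so $(a_t)$ is nonincreasing. The last hypothesis gives $s_t\to0$.

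The expected loss at time $t$ is $l_t=s_{t-1}m_{Q,t}+\gamma a_tm_{P,t}$. By (2),
$$l_t+s_tf_t\le s_{t-1}f_{t-1}+\gamma a_t(m_{P,t}-f_tw_{P,t}).\tag{4}$$
By (3), Lemma 3.2 applies to $r_t=m_{P,t}-f_tw_{P,t}-Cw_{Q,t}$. It yields
$$\sum_{t\le n}a_t(m_{P,t}-f_tw_{P,t})\le C+C\sum_{t\le n}s_{t-1}w_{Q,t}\le2C,$$
because the last sum is a probability. Summing (4) gives $\sum_{t\le n}l_t\le f_0+2\gamma C$. Let $n\to\infty$. ∎

### 4.2 Increasing Unions

The main step is to combine strategies for weaker and weaker assumptions into one strategy. A pointwise limit is not enough, because the strategies may wait longer and longer and their limit may never predict. We recover the lost probability through rehearsals. A rehearsal built on a false assumption may stall, but its stalled round adds at most one unit of regret.

**Theorem 4.2.** *If $A^1\subseteq A^2\subseteq\cdots$ are arbitrary sets with union $A$, then $c(A)=\sup_kc(A^k)$.*

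*Proof.* Let $\epsilon=\sup_kc(A^k)$. Monotonicity gives $c(A)\ge\epsilon$. Fix $\delta>0$ and put $\theta=\epsilon+2\delta$.

Choose strategies $S_k$ with error below $\epsilon+\delta$ on $A^k$. Since the sets increase, this property is preserved when $(S_k)$ is replaced by a subsequence. We may thus assume that $S_k(u,y)\to S(u,y)$ for all $u$ and $y$. The limit $S$ is a strategy. Menus are finite and $M_{S_k,n}\le\mathrm{Err}(S_k,x)$, so
$$M_{S,n}\le\epsilon+\delta<\theta\qquad\text{for all }x\in A\text{ and all }n.\tag{5}$$

*Step 1: the predictor $Q$ and the dummy.* Let $\sigma_n=1-W_{S,n}$. Put $Q(x^{t-1},y)=S(x^{t-1},y)/\sigma_{t-1}$, using any probability vector if $\sigma_{t-1}=0$. For $x\in A$ define
$$f_n=\min\Bigl\{1,\frac{\theta-M_{S,n}}{\sigma_n}\Bigr\},$$
with $f_n=1$ if $\sigma_n=0$. By (5), we have $0\le f_n\le1$ and $\sigma_nf_n\le\theta-M_{S,n}$. Also $f_0\le\theta$.

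Condition (2) is immediate if $f_{t-1}=1$. Otherwise $\sigma_{t-1}>0$, and (2) follows from
$$\sigma_{t-1}\bigl(m_{Q,t}+(1-w_{Q,t})f_t\bigr)=m_{S,t}+\sigma_tf_t\le\theta-M_{S,t-1}=\sigma_{t-1}f_{t-1}.$$
In particular $f_t-f_{t-1}\le w_{Q,t}$. Since $f_t$ stays in $[0,1]$, its total decrease exceeds its total increase by at most $1$. Thus
$$\sum_{t\le N}(f_{t-1}-f_t)^+\le1+W_{Q,N}.\tag{6}$$

*Step 2: the rehearsals.* Fix $k$ and a word $u$ of length $n$. Choose $j\ge k$ so large that
$$\sum_{v\text{ proper prefix of }u}\ \sum_y|S_j(v,y)-S(v,y)|\le\delta/2.$$
Let $S_{k,u}$ be $S_j$ conditioned on reaching $u$ without predicting. If that event has probability zero, use any strategy starting at $u$. On $[u]$ we have
$$\mathrm{Err}(S_j,x)=M_{S_j,n}+(1-W_{S_j,n})\,\mathrm{Err}(S_{k,u},x).$$
Replacing $M_{S_j,n}$ and $W_{S_j,n}$ by $M_{S,n}$ and $W_{S,n}$ changes the right side by at most $\delta$. Hence
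$$M_{S,n}+\sigma_n\mathrm{Err}(S_{k,u},x)<\theta\qquad\text{for }x\in A^k\cap[u].\tag{7}$$

Let $P_k$ be the rehearsal of the strategies $S_{k,u}$ in which a round begun at $u$ closes at the first $r>n$ such that
$$M_{S,n}(z)+\sigma_n\mathrm{Err}_r(S_{k,u},z)<\theta\qquad\text{for all }z\in[x^r].\tag{8}$$
This rule depends only on $x^r$. The left side of (8) is upper semicontinuous in $z$ and nonincreasing in $r$. If $x\in A^k$, then by (7) it is eventually below $\theta$ at $x$, and hence on a cylinder around $x$. So every round is completed, and $W_{P_k,\infty}=\infty$ on $A^k$.

*Step 3: the regret.* Fix any $x\in A$, not necessarily in $A^k$, and a horizon $N$. A round of $P_k$ that begins at $x^n$ contributes
$$\sum_t(m_{P_k,t}-f_nw_{P_k,t})+\sum_tw_{P_k,t}(f_n-f_t)$$
to the left side of (3), where $t$ ranges over the times of the round up to $N$.

If the round is completed by time $N$, it has total probability $1$, and by (8) its total loss is at most $f_n$. The first sum is then at most $0$. For the one possibly incomplete round, it is at most $1$. The second sum is at most the total decrease of $f$ during the round, since the weights add up to at most $1$. By (6),
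$$\sum_{t\le N}(m_{P_k,t}-f_tw_{P_k,t})\le2+W_{Q,N}.$$

Consequently $P=\sum_{k\ge1}2^{-k}P_k$ satisfies (3) with $C=2$, and $W_{P,\infty}=\infty$, on all of $A$. Theorem 4.1 gives $c(A)\le\epsilon+2\delta+4\gamma$. Let $\delta$ and $\gamma$ tend to $0$. ∎

Both assumptions of the model are needed. Let $A^k$ consist of the sequences with no $1$ after position $k$. In each of the following examples $c(A^k)=0$ for all $k$, but $c(A)=1$.

- *An infinite menu.* At time $1$ the observer may assert $x_j=0$ for any $j$, and all later predictions have loss $1$. A long initial run of ones defeats any given strategy.
- *A loss that is not upper semicontinuous.* The only prediction is that no further $1$ will occur. Suppose a strategy always succeeds with probability above $\delta$. Feed it zeros until it has spent probability $\delta$, insert a $1$, and repeat. Its total probability eventually exceeds $1$, which is impossible.

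### 4.3 The Optimal Error

**Theorem 4.3.** *The function $c$ is a capacity. For every nonempty analytic set $A$,*
$$c(A)=\sup\{V(\mu):\mu(A)=1\}.\tag{9}$$
*For an arbitrary set $A$, we have $c(A)=\inf\{c(U):U\supseteq A\text{ open}\}$.*

*Proof.* If $S$ has error below $r$ on $A$, then $U=\{x:\mathrm{Err}(S,x)<r\}$ is an open superset of $A$ with $c(U)\le r$. This proves the last statement. Together with Theorem 4.2, it shows that $c$ is a capacity.

Let $K$ be nonempty and compact. The sources on $K$ form a weakly compact convex set, and the strategies form a convex set. The function $\int\mathrm{Err}(S,x)\,d\mu$ is affine in each argument. It is upper semicontinuous in $\mu$ because the integrand is bounded and upper semicontinuous. Theorem 2.3 gives $c(K)=\max_{\mu(K)=1}V(\mu)$.

Theorem 2.2 now gives "$\le$" in (9). The other inequality holds because an average over $A$ is at most the supremum over $A$. ∎

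For bit prediction, the dual description of $d$ is simpler. Call $\mu$ an *$\epsilon$-Santha–Vazirani source* if, after every prefix of positive probability, each bit has conditional probability at least $\epsilon$.

**Corollary 4.3.1.** *For bit prediction and nonempty analytic $A$, the index $d(A)$ is the supremum of the $\epsilon\in[0,1/2]$ for which some $\epsilon$-Santha–Vazirani source gives $A$ positive probability.*

*Proof.* Let $\mu$ be such a source and let $\delta>0$. By Lévy's zero–one law, $\mu(A\mid[u])>1-\delta$ for some $u$. Every strategy starting at $u$ has expected error at least $\epsilon$ under $\mu(\cdot\mid[u])$. Hence $c_u(A)\ge\epsilon-\delta$.

Conversely, let $0<\epsilon<c_u(A)$. The set $A_u=\{z:uz\in A\}$ is analytic and $c(A_u)=c_u(A)$. By (9), there is a source $\mu$ on $A_u$ with $V(\mu)>\epsilon$.

Consider the strategy that predicts the likelier bit as soon as the other bit has conditional probability below $\epsilon$. If it halted almost surely, we would have $V(\mu)\le\epsilon$. So the closed set $F$ of sequences along which both conditional probabilities always remain at least $\epsilon$ has $\mu(F)>0$.

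Define a source $\nu$ that uses $\mu(\cdot\mid v)$ after $uv$ whenever $[v]$ meets $F$, and a fair coin after all other words. It is an $\epsilon$-Santha–Vazirani source, and $\nu(A)\ge2^{-|u|}\mu(A_u\cap F)>0$. ∎

### 4.4 Attaining the Optimum

It remains to decide, for bit prediction, when the error $c(A)$ itself can be guaranteed. Call a word $u$ *possible* if $A\cap[u]\ne\emptyset$. A possible word is *forced* if only one of $u0,u1$ is possible, in which case $c_u(A)=0$. It is *terminal* if it is forced or if $c_u(A)=1/2$.

**Theorem 4.4.** *Let $A\subseteq\Omega$ be nonempty and $p\in[1/2,1]$. Some strategy succeeds with probability at least $p$ on every $x\in A$ if and only if one of the following holds:*

1. *$c(A)<1-p$;*
2. *$c(A)=1-p$, and every $x\in A$ with no terminal prefix satisfies*
$$\sum_n\bigl|c_{x^n0}(A)-c_{x^n1}(A)\bigr|=\infty.\tag{10}$$

All quantities in this criterion are given by Theorem 4.3, applied to the sets $A_u$. For the proof we first solve a single step. Put
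$$\Psi(a,b)=\frac{\max(a,b)}{1+|a-b|}.$$
Given continuation errors $a$ and $b$ for the two bits, the *equalizing move* predicts the bit with the larger continuation error with probability $|a-b|/(1+|a-b|)$, and otherwise refuses. Substitution shows that it gives error $\Psi(a,b)$ on both branches.

**Lemma 4.5.** *If $u0$ and $u1$ are both possible, then $c_u(A)=\Psi(c_{u0}(A),c_{u1}(A))$. If also $c_u(A)<1/2$, then any strategy attaining $c_u(A)$ makes the equalizing move at $u$, and its two continuations attain $c_{u0}(A)$ and $c_{u1}(A)$.*

*Proof.* By symmetry, assume $a=c_{u0}(A)\ge b=c_{u1}(A)$. Put $e=\Psi(a,b)\le1/2$, and note that $(1-e)a+eb=e$. The equalizing move followed by nearly optimal continuations shows $c_u(A)\le e$.

Suppose a strategy predicts $0$ and $1$ with probabilities $q_0$ and $q_1$, and refuses with probability $r$. Let its continuations have worst-case errors $a'\ge a$ and $b'\ge b$. Its worst-case errors on the two branches are $E_0=q_1+ra'$ and $E_1=q_0+rb'$, and
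$$(1-e)E_0+eE_1=e+(1-2e)q_1+r\bigl[(1-e)(a'-a)+e(b'-b)\bigr].\tag{11}$$
Hence $c_u(A)\ge e$.

Now suppose $E_0,E_1\le e<1/2$. If $e=0$, then $q_0=q_1=a'=b'=0$, as claimed. If $e>0$, then (11) forces $q_1=0$ and $E_0=E_1=e$. Since $q_0\le e$, we have $r>0$, so (11) also forces $a'=a$ and $b'=b$. Finally, $ra=e$ gives $r=1/(1+a-b)$. ∎

*Proof of Theorem 4.4.* Only the case $c(A)=1-p$ needs an argument.

Suppose that condition 2 holds. Let $Q$ predict the only possible bit at forced words, toss a coin at other terminal words, and make the equalizing move at the remaining possible words. Apply Theorem 4.1 with $P=0$, $C=0$ and $f_t=c_{x^t}(A)$. Lemma 4.5 gives (2), and the last hypothesis follows from (10) or from a terminal prefix. So the error is at most $c(A)$ on $A$.

Conversely, let $S$ attain $c(A)$, and let $x\in A$ have no terminal prefix. By Lemma 4.5 and induction, $S$ makes the equalizing move at every prefix of $x$, and every continuation along $x$ is optimal. If the series in (10) converged, the probability $s_n$ of not having predicted by time $n$ would tend to some $s>0$. The continuation from $x^n$ would then refuse forever on $x$ with probability $s/s_n\to1$. This is impossible, because its error is at most $1/2$. ∎

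## 5 Examples

We apply the results to two families of assumptions, both for bit prediction.

### 5.1 Sets of Small Hausdorff Dimension

Give $\Omega$ the usual metric, in which $[u]$ has diameter $2^{-|u|}$.

**Theorem 5.1.** *Every $A\subseteq\Omega$ satisfies $c(A)\le d(A)\le H^{-1}(\dim_HA)$. For each value of the dimension, there is a set for which both inequalities are equalities.*

*Proof.* Every set lies in a Borel set of the same Hausdorff dimension, so we may assume that $A$ is Borel. Let $0<\epsilon<d(A)$. Corollary 4.3.1 gives an $\epsilon$-Santha–Vazirani source $\mu$ with $\mu(A)>0$.

The variables $-\log_2\mu(x_t\mid x^{t-1})$ are bounded and have conditional means at least $H(\epsilon)$. By the strong law for bounded martingale differences,
$$\liminf_n-\tfrac1n\log_2\mu([x^n])\ge H(\epsilon)\qquad\mu\text{-almost surely}.$$
Billingsley's lemma [19] states that a set of positive measure on which this inequality holds has dimension at least $H(\epsilon)$. This proves the bound.

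For $\epsilon\le1/2$, the sequences in which ones have limiting frequency $\epsilon$ form a set of dimension $H(\epsilon)$ [20]. This set carries the Bernoulli source with parameter $\epsilon$, for which $V=\epsilon$. So its error $c$ is at least $\epsilon$. ∎

At dimension $1/2$, the guaranteed error is about $0.11$. Going through a predictor that never refuses guarantees only $0.25$. There is no converse bound, since the sequences that vanish at all powers of two form a set of dimension $1$ with $d=0$.

### 5.2 Assumptions Given by Finite Automata

Consider a deterministic automaton over $\{0,1\}$ with $K$ states, and a set $B$ of states. Let $N_n$ count the visits to $B$ at times $0,\dots,n$. For a starting state $s$, put
$$A(s)=\{x:\liminf_nN_n/n=0\}.$$
We write $s0$ and $s1$ for the successors of $s$. We call a state

- *live* if $A(s)\ne\emptyset$, or equivalently if it can reach a cycle that avoids $B$;
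- *forced* if exactly one of the two bits leads to a live state;
- *free* if no path from it, including the empty path, meets $B$.

Consider the following equations on the live states:
$$f(s)=\begin{cases}1/2&\text{if }s\text{ is free},\\0&\text{if }s\text{ is forced},\\\Psi(f(s0),f(s1))&\text{otherwise.}\end{cases}\tag{12}$$
The function $\Psi$ maps $[0,1/2]^2$ into $[0,1/2]$ and is nondecreasing in each argument. So (12) has a least solution with values in $[0,1/2]$, which we denote by $f$.

**Theorem 5.2.** *For every live state $s$, we have $c(A(s))=f(s)$. The error can be made arbitrarily small if and only if every path from $s$ to a free state passes through a forced state. Otherwise $c(A(s))\ge1/(K+1)$.*

*Proof.* At a free state $A(s)=\Omega$, and at a forced state the next bit is known. Together with Lemma 4.5, this shows that $s\mapsto c(A(s))$ solves (12). Hence $c(A(s))\ge f(s)$.

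For the upper bound, fix $\theta\in(0,1/2)$. At each state outside $B$ that is not free, let $D\ge1$ be its distance to $B$, and fix a bit that reduces this distance. Let $P$ predict the *other* bit with probability $\theta^D$. At all remaining states $P$ refuses.

After a wrong guess at time $t$, the distance drops by one. So either $m_{P,t}=\theta w_{P,t+1}$, or $m_{P,t}=\theta$ and the automaton enters $B$. On a sequence that never visits a free state, it follows that
$$M_{P,n}\le\theta(W_{P,n}+1+N_n),\qquad W_{P,n}\ge\theta^K(n-N_n).$$
If this sequence is in $A(s)$, then $\inf_n(M_{P,n}-2\theta W_{P,n})=-\infty$. Lemma 2.1, with $\epsilon=2\theta$ and $\eta=\theta$, gives a predictor $P'$ with $W_{P',\infty}=\infty$ on these sequences. On all sequences, $M_{P',n}-3\theta W_{P',n}\le(\ln2)/\theta$.

Let $Q$ predict the only possible bit at forced states, toss a coin at free states, and make the equalizing move for $f$ at other live states. For $x\in A(s)$, let $f_t$ be $3\theta$ plus the value of $f$ at the state reached at time $t$. Condition (2) follows from (12). Condition (3) holds for $P'$ with $C=(\ln2)/\theta$, because $f_t\ge3\theta$. Either $x$ visits a free state, where $Q$ predicts with probability $1$, or $W_{P',\infty}=\infty$. Theorem 4.1 gives
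$$c(A(s))\le f(s)+3\theta+\frac{2\gamma\ln2}{\theta}.$$
Taking $\gamma=\theta^2$ and $\theta\to0$ proves $c(A(s))=f(s)$.

Let $Z$ be the set of live states from which every path to a free state meets a forced state. A state in $Z$ is forced or has both successors in $Z$. Since $\Psi$ is continuous, iterating (12) from zero converges to $f$, and every iterate vanishes on $Z$. So $f=0$ on $Z$.

A live state outside $Z$ has a path of some length $r\le K-1$ to a free state that avoids forced states. Since $\Psi(a,b)\ge a/(1+a)$, each step backwards along this path increases $1/f$ by at most $1$. Hence $f(s)\ge1/(r+2)\ge1/(K+1)$. ∎

The criterion can be checked by graph search. Drucker's sufficient condition is the special case in which no free state is reachable.

## 6 Conclusion

Regret to a refusing dummy, introduced in SafePredict to control error rates, also determines when a single prediction can be guaranteed. A constant dummy loss gives the gale characterization of $d$. A moving dummy loss shows that $c$ is a capacity, which leads to the duality formula, the criterion for attaining the optimum, and the solution of the automaton problem.

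The strategy built in Theorem 4.2 uses a limit and is not claimed to be computable. We have not addressed Drucker's further question about computationally bounded strategies.
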